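# Realizability Does Not Remove the Inherent Bellman Error in Planning with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for least-squares value iteration contain an error floor proportional to the inherent Bellman error $\mathcal I$. The lower bounds that justify this floor allow the optimal action-value function $Q^*$ to be misspecified. We show that the floor remains when $Q^*$ is exactly linear. Consider discounted MDPs with $d$ features, effective horizon $H\ge2$ and large action sets. Any planner that makes $q\le e^{\Omega(d)}$ simulator queries has worst-case error $\Omega(H\min\{\mathcal I\sqrt{d/\log q},1\})$, however small $\mathcal I>0$ is. Under random access this is tight up to the logarithm. The same bound holds when every backup of two or more steps is exactly linear.

Approximately linear transitions behave differently. Suppose that $Q^*$ is linear and that the kernel is within a known $\ell_1$ distance $\zeta\le1/(24H)$ of a linear one. Up to polynomial factors, the worst-case query cost of error below $H/4000$ is then $\exp(\widetilde\Theta(dH^2\zeta^2))$, under local and random access alike. In particular, every accuracy is attainable at polynomial cost when $\zeta=O(1/(H\sqrt d))$.

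## 1 Introduction

The quality of a feature map for planning can be measured in three ways:

- *Realizability* asks whether the single function $Q^*$ is linear.
- The *inherent Bellman error* (IBE) $\mathcal I$ measures how far the backup of a linear function can be from linear.
- The *transition error* $\zeta$ measures how far the kernel itself is from linear.

Hao et al. [2022] work with the second measure. Their algorithm, Confident-LSVI, needs only local access to a simulator, and its query cost does not depend on the number of actions. With $H=1/(1-\gamma)$, their bound on the policy error is $\varepsilon+\widetilde O(\sqrt d\,H^2\mathcal I)$. They refer to $\mathcal I=0$ as the realizable case.

However, $Q^*$ can be exactly linear when $\mathcal I>0$, and there is reason to hope for a better bound in that case. The backup of $Q^*$ has no approximation error, so the regression problems ought to become better specified as the iterates approach $Q^*$. In a bandit, realizability does remove the floor. We ask whether it does so in an MDP with small IBE.

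It does not. We construct realizable MDPs with arbitrarily small IBE on which every query-efficient planner loses $\widetilde\Omega(\sqrt d\,H\mathcal I)$ (Theorem 5.1). This is also what can be achieved without realizability under random access. Thus assuming a linear $Q^*$ can improve the floor of Hao et al. by at most one factor of $H$ and logarithms. A second construction gives the same bound when the features are exactly closed under two or more Bellman steps (Theorem 5.2).

The hope is justified for the transition error, up to a threshold. If $Q^*$ is linear and $\zeta$ is below $1/(H\sqrt d)$ by a logarithmic factor depending on $\varepsilon$, then Confident-LSVI is $\varepsilon$-optimal with no additive error term. For $\zeta\le1/(24H)$, a variant reaches every accuracy with $\exp(\widetilde O(dH^2\zeta^2))$ times polynomially many queries (Theorem 5.4). Our first construction matches this exponent up to a logarithm.

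Our lower bounds use more actions than the planner has queries. They therefore concern guarantees that, like those of Hao et al., are independent of the number of actions.

## 2 Related Work

We group earlier results by the assumption placed on the features.

**Misspecified features** Du et al. [2020] and Lattimore et al. [2020] showed that query-efficient learners amplify approximation error by about $\sqrt d$. Zanette et al. [2020] derived finite-horizon upper and lower bounds of this type for the IBE. Weisz et al. [2022] proved that the amplification is about $\sqrt d\,H$ in discounted MDPs whose policies all have approximately linear action values. These lower bounds allow $Q^*$ to be nonlinear. We borrow their device of hiding one action among nearly orthogonal vectors.

**$Q^*$-realizability** Weisz et al. [2021] proved that realizability alone can require exponentially many queries. Wang et al. [2021] proved an online lower bound with a constant action gap. Neither result bounds the error in terms of $\mathcal I$ or $\zeta$. From these works we take the idea of scaling features and transitions by the inner product of consecutive actions, which makes $Q^*$ linear.

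**Removing error floors** Zanette [2023] obtained off-policy evaluation bounds with no IBE term, under realizability and concentrability. The key observation is that incompleteness can shrink near the solution. Our upper bound rests on the same principle, and our lower bounds show where it fails for planning. Amortila et al. [2024] avoid the amplification of misspecification under coverage assumptions, which we do not make.

**Additional related works** Jin et al. [2020] studied approximately linear MDPs and obtained a loss proportional to $\zeta$. Under exact completeness, computationally efficient online learning is now known for a constant number of actions [Golowich and Moitra, 2024] and for general finite action sets [Fan, 2026].

## 3 Problem Setting

**Infinite-horizon MDP** An MDP has a countable state space, a finite action set, rewards in $[0,1]$ with mean $R$, a kernel $P$, a discount $\gamma$ and an initial state $s_{\rm in}$. We write
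$$H=\frac1{1-\gamma},\qquad \mathcal TQ=R+\gamma P\max_{a}Q(\cdot,a).$$
The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$. The *error* of a policy $\pi$ is $V^*(s_{\rm in})-V^\pi(s_{\rm in})$. It equals the expected discounted sum of the gaps along a trajectory of $\pi$.

**Linear function approximation** Features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most one, and $Q_w=\phi^\top w$. The operator $\Pi$ truncates to $[0,H]$. Fix a norm bound $b\ge1$. The MDP is *realizable* if $Q^*=Q_{w^*}$ for some $\|w^*\|_2\le b$.

**Definition 3.1** (IBE, as in Hao et al. [2022])**.**
$$\mathcal I=\sup_{v\in\mathbb R^d}\ \inf_{\|w\|_2\le b}\|Q_w-\mathcal T\Pi Q_v\|_\infty .$$

**Definition 3.2** ($\zeta$-linear transitions)**.** The MDP is $\zeta$-linear if there is a vector $\psi$ of $d$ finite signed measures such that, for all $(s,a)$ and all bounded $f$,
$$\|P(\cdot|s,a)-\phi(s,a)^\top\psi\|_1\le\zeta,\qquad \Big\|\int f\,d\psi\Big\|_2\le b\|f\|_\infty .$$
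No condition is placed on the rewards.

**Remark 3.3.** The supremum in Definition 3.1 includes arbitrarily large $v$. Scaling down the rewards of a hard instance therefore need not make its IBE small.

**Planners** A query at $(s,a)$ returns a reward and a next state. Under *random access* the planner knows the whole feature map and may query any pair. Under *local access* it sees features and makes queries only at $s_{\rm in}$ and at states returned earlier. A planner may be randomized, and it outputs a stationary, possibly stochastic, policy. Our lower bounds allow random access and unlimited computation.

## 4 Construction and Algorithm

### 4.1 The Hard Instance

The instance hides an action $t$ in a feedback loop between two kinds of states. A *hub* is occupied for about $H$ steps, and the hubs at which $t$ is useful have slightly higher value. At a *decoder*, each action selects a set of hubs, so the best action is $t$. This makes the value of decoder $a$ an affine function of the correlation between $a$ and $t$. A rare transition from hubs to decoders then gives each wrong action exactly the value that linearity of $Q^*$ requires.

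**Parameters** Fix $d\ge9$, $\gamma\in[1/2,1)$, $\kappa\ge1$ and $0<\eta\le1/(4000\kappa)$. Set
$$n=\Big\lfloor\frac{d-4}5\Big\rfloor,\quad \mu=\frac1{4000\kappa},\quad \sigma=4\kappa\eta,\quad \beta=200\mu,\quad L=\Big\lceil\frac1{4\sigma}\Big\rceil .$$
Let $N=\lfloor\exp(cd/\kappa^2)\rfloor$ with $c=10^{-9}$. We make no attempt to optimize constants. Since $n\ge d/13$, Lemma B.1 gives $z_1,\dots,z_N\in\{\pm n^{-1/2}\}^n$ whose inner products $\rho(a,a')=z_a^\top z_{a'}$ satisfy $|\rho(a,a')|\le\mu$ for $a\ne a'$.

For $a\in\{0,\dots,N\}$ and $a'\in[N]$, define
$$p(a,a')=\frac1{1+\sigma}\begin{cases}1,&a\in\{0,a'\},\\ 1+\sigma\rho(a,a')/\mu,&\text{otherwise,}\end{cases}\qquad \alpha=\frac{1-\sigma}{1+\sigma}. \tag{4.1}$$
Then $1-2\sigma\le\alpha\le p(a,a')\le1$. Finally, put
$$\bar\alpha=\frac{\sum_{\ell=0}^{L-1}\alpha^\ell}{(1+\sigma)L},\qquad W=\frac{H}{1+\gamma-\gamma^2\bar\alpha(\beta+200\sigma)},\qquad u=\frac{200\gamma\bar\alpha\sigma W}{H}.$$
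For $\ell<L$ we have $\alpha^\ell\ge1-2\sigma\ell\ge1/2$, and the average of these powers is at least $3/4$. Also $\beta+200\sigma\le1/4$. Hence
$$\bar\alpha\in[1/2,1],\qquad W\in[H/2,H],\qquad u\in[25\sigma,200\sigma]. \tag{4.2}$$

**States and rewards** Let $J=[n]\times\{\pm1\}$ and $J_a=\{(i,\operatorname{sign}z_a(i)):i\in[n]\}$. The states are:

- hubs $h_j$, for $j\in J$;
- decoders $s_{a,\ell}$, for $0\le a\le N$ and $0\le\ell<L$;
- two absorbing states $\top$ and $\bot$.

The initial state is $s_{0,0}$ and the action set is $[N]$. The reward is $1$ at hubs and at $\top$, and $0$ elsewhere.

**Transitions of $M_t$** At decoder $s_{a,\ell}$, action $a'$ leads to a uniformly random hub in $J_{a'}$ with probability $\alpha^\ell p(a,a')$, and to $\bot$ otherwise.

At hub $h_j$, every action $a$ stays at $h_j$ with probability $\gamma$. Otherwise the next state is drawn from the following table, with $\ell$ uniform.

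| Case | Probability $\beta$ | Probability of $\top$ | Remaining probability |
|---|---|---|---|
| $j\in J_a$ | $s_{a,\ell}$ | $u\,\mathbf 1\{a=t\}$ | $\bot$ |
| $j\notin J_a$ | $s_{0,\ell}$ | $u/2$ | $\bot$ |

**Features** Decoders and hubs use disjoint blocks of coordinates:
$$\phi(s_{a,\ell},a')=\frac1{\sqrt2}\Big(1,\ \alpha^\ell p(a,a')\frac{\mathbf 1_{J_{a'}}}{\sqrt n}\Big),$$
$$\phi(h_j,a)=\frac1{\sqrt2}\big(e_j,\ \mathbf 1\{j\in J_a\}z_a,\ \mathbf 1\{j\notin J_a\}\big).$$
The states $\top$ and $\bot$ each have an indicator coordinate. This uses $5n+4\le d$ coordinates, and the rest are zero. The features have norm at most one and do not depend on $t$.

### 4.2 The Algorithm

Our upper bound uses the template of Confident-LSVI. A *coreset rule* maintains a list $\mathcal C$ of state-action pairs, declares some pairs *known*, and fits a vector to targets on $\mathcal C$. A state is known if all its pairs are. To *examine* a state is to test whether it is known. If it is not, one of its unknown pairs is inserted into $\mathcal C$ and a new *loop* starts at step 1.

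**Algorithm 1** (parameters $T,m,m'$)

1. Examine $s_{\rm in}$ and set $w_0=0$.
2. For $i=1,\dots,T$, draw $m$ fresh samples $(r,s')$ at each coreset pair and examine every $s'$. Fit $w_i$ to the averages of $r+\gamma\max_a\Pi Q_{w_{i-1}}(s',a)$.
3. Let $\pi$ be greedy for $Q_{w_T}$. Run $m'$ rollouts of length $T$ from $s_{\rm in}$, examining every state.
4. Return $\pi$.

**Least-squares rule** Let $\Sigma=\lambda I+\sum_{x\in\mathcal C}\phi(x)\phi(x)^\top$. A pair is known if $\phi^\top\Sigma^{-1}\phi\le1$, and the fit is ridge regression. With this rule, Algorithm 1 is Confident-LSVI.

**Rule of order $k$** Let $\chi=\phi^{\otimes k}$, viewed in the space of symmetric tensors, which has dimension $D=\binom{d+k-1}{k}$. Coreset entries carry weights $\omega_x$, and
$$\Sigma=\lambda^kI+\sum_{x\in\mathcal C}\omega_x\chi(x)\chi(x)^\top .$$
A pair is known if $\chi^\top\Sigma^{-1}\chi\le1$. An insertion gives the new entry weight $5$ and then multiplies all weights by $D/(D+1)$. The fit to targets $y$ minimizes $\max_{x\in\mathcal C}|y_x-Q_w(x)|$ over $\|w\|_2\le2bH$.

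Using tensor powers to trade size against approximation quality follows Barvinok [2014]. The weight update is a fixed-step version of the usual iteration for optimal designs [Khachiyan, 1996].

## 5 Analysis

Our main result describes the family of Section 4.1.

**Theorem 5.1** (Error floor under realizability)**.** Let $d\ge9$, $\gamma\in[1/2,1)$, $\kappa\ge1$ and $0<\eta\le1/(4000\kappa)$. Let $N=\lfloor\exp(cd/\kappa^2)\rfloor$ and $b=3H\sqrt d$. The MDPs $M_1,\dots,M_N$ have $N$ actions, share their features and rewards, and satisfy the following.

1. Each is realizable. The reward and the constant function are linear, and every nonzero gap is at least $\kappa\eta$.
2. Each has $\mathcal I\le\eta$ and is $\frac1{\kappa H}$-linear.
3. For every random-access planner making at most $q$ queries, there is a $t$ such that its error on $M_t$ is at least $\kappa H\eta$ with probability at least $1-(q+1)/N$.

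**Error floor** Suppose $\ln(2q+2)\le cd$ and take $\kappa^2=cd/\ln(2q+2)$. For every $\eta>0$, we obtain a realizable MDP with $\mathcal I\le\eta$ on which, with probability at least $1/2$, the error is at least
$$H\min\Big\{\eta\sqrt{\frac{cd}{\ln(2q+2)}},\ \frac1{4000}\Big\}. \tag{5.1}$$
When the second term is smaller, apply the theorem with $\eta$ lowered to $1/(4000\kappa)$.

The floor also survives an assumption much stronger than realizability.

**Theorem 5.2** (Exact multi-step closure)**.** Let $d,\gamma,\kappa,\eta,N$ be as in Theorem 5.1, and let $b=2H$. There are $N$ realizable MDPs with $N+1$ actions, common features and $\mathcal I\le\eta$ for which conclusion 3 holds. In each of them, $\mathcal T^k\Pi Q_v$ is exactly linear, with parameter norm at most $b$, for every $v\in\mathbb R^d$ and every $k\ge2$.

The next proposition shows that (5.1) has the right order under random access. It combines optimal designs [Lattimore et al., 2020] with the known principle that retaining many iterates saves a factor of $H$ [Scherrer and Lesner, 2012, Weisz et al., 2022]. We include it only for comparison.

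**Proposition 5.3.** Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With random access, and without realizability, error $\varepsilon+24\sqrt d\,H\mathcal I$ is attainable with probability $1-\delta$ using $\mathrm{poly}(d,H,1/\varepsilon,\ln b,\ln(1/\delta))$ queries.

We now turn to the transition error.

**Theorem 5.4** (No floor for small transition error)**.** Let the MDP be realizable and $\zeta$-linear. Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $\lambda=(\varepsilon/(128bH^3))^2$. With $T,m,m'$ as in Appendix A.2, Algorithm 1 uses local access and has error at most $\varepsilon$ with probability $1-\delta$ in each of the following cases.

(a) It uses the least-squares rule, and $\zeta\le\big(8H\sqrt{d\ln(2+2/\lambda)}\big)^{-1}$. The query cost is $\widetilde O(d^3H^7/\varepsilon^2)$.

(b) It uses the rule of order $k=\max\{1,\lceil576\,dH^2\zeta^2\rceil\}$, and $\zeta\le1/(24H)$. The query cost is
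$$(2ed/k)^{2k}\,\mathrm{poly}(d,H,1/\varepsilon,\ln b,\ln(1/\delta)).$$

**Query cost** Let $d\ge9$, $\gamma\ge1/2$, $0<\zeta\le1/(24H)$ and $b=3H\sqrt d$. Let $q^*$ be the least query budget that gives error below $H/4000$, with probability $2/3$, on all realizable $\zeta$-linear MDPs. Apply Theorem 5.1 with $\kappa=1/(H\zeta)$ and $\eta=1/(4000\kappa)$, together with Theorem 5.4(b). Under either access protocol,
$$c\,dH^2\zeta^2-O(1)\ \le\ \ln(1+q^*)\ \le\ O\big(dH^2\zeta^2\ln d+\ln(dH)\big). \tag{5.2}$$
So the cost is polynomial when $\zeta H\sqrt d$ is bounded. It is superpolynomial when $\zeta H\sqrt d$ grows faster than $\sqrt{\ln(dH)}$.

### 5.1 Comparison to Existing Results

- *Comparison to Hao et al. [2022].* With linear rewards, $\zeta$-linearity gives $\mathcal I\le H\zeta$ after enlarging $b$. Their bound then has a floor of order $\sqrt d\,H^3\zeta$. Theorem 5.4(a) removes this floor for the same algorithm, at the same order of query cost, when $Q^*$ is linear and $\zeta$ is below the threshold. Theorem 5.1 shows that no positive bound on $\mathcal I$ can replace the bound on $\zeta$.
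- *Comparison to Du et al. [2020] and Li et al. [2021].* In finite-horizon MDPs, realizability and a constant gap permit query-efficient planning. Theorem 5.1 with $\kappa\eta=1/4000$ shows that this does not extend to discounted MDPs, even those with nearly linear transitions. There is no last stage from which to start backward induction.

## 6 Proof of Theorem 5.1

Fix $t$. For a function $f$ on states, write $\bar f(a)=L^{-1}\sum_\ell f(s_{a,\ell})$. Define
$$g(j,a)=\begin{cases}\rho(a,t),&j\in J_a,\\ 1/2,&j\notin J_a.\end{cases}$$

**Step 1: Optimal values** Let
$$\Delta=\frac{\gamma u}{2(1-\gamma^2)}=\frac{100\gamma^2\bar\alpha\sigma W}{1+\gamma}.$$
By (4.2), $25\sigma W/3\le\Delta\le W$. We claim that $V^*$ is the function
$$V(\top)=H,\quad V(\bot)=0,\quad V(h_j)=W-\Delta\mathbf 1\{j\notin J_t\},\quad V(s_{a,\ell})=\gamma\alpha^\ell p(a,t)W .$$
Put $Q=R+\gamma PV$. We must check that $V=\max_aQ(\cdot,a)$. This is clear at $\top$ and $\bot$.

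For the hubs, the definitions of $p$ and $u$ give
$$\beta\bar V(a)=\beta\gamma\bar\alpha W+\begin{cases}0,&a\in\{0,t\},\\ uH\rho(a,t),&\text{otherwise.}\end{cases} \tag{6.1}$$
Add the contribution of $\top$. In every case, including $a=t$, the expected value on leaving hub $j$ is $\beta\gamma\bar\alpha W+uHg(j,a)$. Therefore
$$Q(h_j,a)=1+\gamma^2V(h_j)+\gamma^2(1-\gamma)\beta\bar\alpha W+\gamma u\,g(j,a).$$
The definition of $W$ is equivalent to
$$W=1+\gamma^2W+\gamma^2(1-\gamma)\beta\bar\alpha W+\gamma u .$$
If $j\in J_t$, then $\max_ag(j,a)=1$, so the maximum of $Q$ is $W$. If $j\notin J_t$, then $\max_ag(j,a)=1/2$, so the maximum is $W-\gamma^2\Delta-\gamma u/2=W-\Delta$. Every nonzero gap at a hub is at least $\gamma u(1/2-\mu)\ge6\sigma$.

At a decoder, action $t$ leads only to hubs in $J_t$ or to $\bot$. Hence
$$Q(s_{a,\ell},t)=V(s_{a,\ell})\ge\gamma\alpha^\ell(1-2\sigma)W.$$
For $a'\ne t$, a fraction $(1-\rho(a',t))/2$ of $J_{a'}$ lies outside $J_t$. Hence
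$$Q(s_{a,\ell},a')\le\gamma\alpha^\ell\Big(W-\frac{1-\mu}2\Delta\Big)\le\gamma\alpha^\ell(1-4\sigma)W .$$
This proves $V=V^*$. At a decoder, every action other than $t$ has gap at least $2\sigma\gamma\alpha^\ell W\ge\sigma H/4$. At $s_{0,0}$ this gap is at least $\sigma H/2$. Since $\sigma=4\kappa\eta$, all nonzero gaps are at least $\kappa\eta$.

**Step 2: A linear kernel that is exact on $V^*$** Let $\widehat P$ agree with $P$ away from the hubs, and set
$$\widehat Pf(h_j,a)=\gamma f(h_j)+(1-\gamma)\Big[\beta\bar f(0)+(1-\beta)f(\bot)+u\,g(j,a)\big(f(\top)-f(\bot)\big)\Big].$$
This is linear in the hub features. At decoders,
$$\widehat Pf(s_{a,\ell},a')=f(\bot)+\frac{\alpha^\ell p(a,a')}{n}\sum_{j\in J_{a'}}\big(f(h_j)-f(\bot)\big),$$
which is linear in the decoder features. Every coefficient depends linearly on $f$ and is at most $3\|f\|_\infty$ in absolute value. Thus $\widehat P=\phi^\top\psi$ with $\|\int f\,d\psi\|_2\le3\sqrt d\,\|f\|_\infty$.

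The reward and the constant function are linear with coefficients at most $\sqrt2$. Since $\gamma H=H-1$, it follows that
$$R+\gamma\widehat Pf\ \text{ is linear with parameter norm at most } b\quad\text{whenever }0\le f\le H. \tag{6.2}$$

The two kernels differ only at pairs $(h_j,a)$ with $j\in J_a$. There,
$$(P-\widehat P)f=\frac1H\Big[\beta\big(\bar f(a)-\bar f(0)\big)+u\big(\mathbf 1\{a=t\}-\rho(a,t)\big)\big(f(\top)-f(\bot)\big)\Big]. \tag{6.3}$$
So their $\ell_1$ distance is at most $(2\beta+2u\mu)/H\le401\mu/H\le1/(\kappa H)$.

By (6.1), the right side of (6.3) vanishes for $f=V^*$. Therefore $Q^*=R+\gamma\widehat PV^*$, and (6.2) gives realizability.

**Step 3: Inherent Bellman error** Fix any $v\in\mathbb R^d$ and let $f=\max_a\Pi Q_v(\cdot,a)$. There are numbers $v_0,y_1,\dots,y_N$ such that
$$Q_v(s_{a,\ell},a')=v_0+\alpha^\ell p(a,a')y_{a'} .$$
Let $y^*=\max_{a'}y_{a'}$. Since $p\in[\alpha,1]$, the number $\max_{a'}p(a,a')y_{a'}$ lies between $\alpha y^*$ and $y^*$, whichever sign $y^*$ has.

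Put $G_\ell=\Pi(v_0+\alpha^\ell y^*)$. For every $a$, the value $f(s_{a,\ell})$ then lies between $G_\ell$ and $G_{\ell+1}$. The sequence $G_\ell$ is monotone and takes values in $[0,H]$, so
$$|\bar f(a)-\bar f(0)|\le\frac1L\sum_{\ell=0}^{L-1}|G_\ell-G_{\ell+1}|\le\frac HL\le4\sigma H .$$
This is the purpose of the levels $\ell$. A large $v$ can separate the decoders at one level, but it cannot separate them on average.

By (6.3),
$$\|(P-\widehat P)f\|_\infty\le4\beta\sigma+u\mu\le1000\mu\sigma=\eta .$$
Since $\mathcal T\Pi Q_v=R+\gamma Pf$, (6.2) gives $\mathcal I\le\eta$.

**Step 4: Query cost** Let $M_0$ be obtained by replacing $\mathbf 1\{a=t\}$ with $0$ in the transition table. It does not depend on $t$, and it agrees with $M_t$ at every pair whose action is not $t$.

By Lemma B.2, for some $t$ the output on $M_t$ satisfies $\pi(t|s_{\rm in})\le1/2$ with probability at least $1-(q+1)/N$. By Step 1, the first action of such a policy already costs at least $\sigma H/4=\kappa H\eta$. $\square$

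## 7 Discussion

With many actions, realizability does not reduce the worst-case effect of the inherent Bellman error under random access, beyond logarithmic factors. It does remove the effect of a transition error of order $1/(H\sqrt d)$. The two ways of relaxing a linear MDP therefore have different consequences for planning.

We have not closed the logarithmic gap in (5.2). Proposition 5.3 uses random access, so we do not show here that (5.1) is attained under local access. Our constructions also say nothing about planners that can afford to query every action.

## A Proofs

### A.1 Proof of Theorem 5.2

Keep $\mu$, $N$ and the vectors $z_a$ from Section 4.1. Now set $\sigma=16\kappa\eta/H$ and $\beta=20\mu$, and define $p$ and $\alpha$ by (4.1) with this $\sigma$. Then $\sigma H\le1/250$ and $\beta\le1/200$.

**Construction** The states are $s_0,\dots,s_N,o,\bot$, with $s_{\rm in}=s_0$. The actions are $0,\dots,N$. The state $\bot$ is absorbing, with zero reward and zero features. Action $0$ at any $s_a$, and every action at $o$, is a *stop*: it has feature $e_1$, pays $1/4$ and leads to $\bot$.

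For $a'\ge1$, let $\phi(s_a,a')=p(a,a')(0,1,z_{a'})/\sqrt2$, padded with zeros. Put $r=1/2+5\gamma\sigma/2$. In the $t$-th MDP, the deterministic reward and the transition probabilities of $(s_a,a')$ are $p(a,a')$ times the entries below. The remaining probability goes to $\bot$.

| Case | Reward | To $s_{a'}$ | To $s_0$ | To $o$ |
|---|---|---|---|---|
| $a'\ne t$ | $1/2$ | $\beta$ | $1-\beta-20\sigma$ | $10\sigma$ |
| $a'=t$ | $r$ | $\beta$ | $1-\beta$ | $0$ |

If $V(\bot)=0$, then $(R+\gamma PV)(s_a,a')=p(a,a')F_V(a')$, where
$$F_V(a')=F_0+G\,\mathbf 1\{a'=t\}+\gamma\beta\big(V(s_{a'})-V(s_0)\big), \tag{A.1}$$
$$F_0=\tfrac12+\gamma\big[(1-20\sigma)V(s_0)+10\sigma V(o)\big],\qquad G=\gamma\sigma\big[\tfrac52+20V(s_0)-10V(o)\big].$$

**Flat functions** Call $V$ *flat at level* $M\in[0,H]$ if
$$V(\bot)=0,\qquad 0\le V(o)\le M,\qquad \alpha M\le V(s_a)\le M\ \text{ for all }a.$$
Every function $\max_a\Pi Q_v(\cdot,a)$ is flat. To see this, write $Q_v(s_a,a')=p(a,a')y_{a'}$ and take $M=\Pi\max\{v_1,\max_{a'}y_{a'}\}$. The bounds follow from $p\in[\alpha,1]$ and $\Pi(\alpha x)\ge\alpha\Pi(x)$.

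**Inherent Bellman error** For flat $V$ we have $|G|\le22\sigma H$ and $|V(s_{a'})-V(s_0)|\le2\sigma H$. In (A.1), replace the indicator by $\rho(a',t)$ and drop the last term. This gives the linear function with parameter $(1/4,\sqrt2F_0,\sqrt2Gz_t)$, whose norm is at most $2H$. The approximation error is at most
$$22\sigma H\mu+2\beta\sigma H=62\sigma H\mu\le\eta .$$

**Closure** Let $V$ be flat at level $M$. Then $F_V(t)\ge r+\gamma\alpha M$, while $F_V(a')\le\frac12+\gamma(1-10\sigma)M$ for $a'\ne t$. Since $\alpha r\ge1/2$ and $\alpha^2\ge1-4\sigma$,
$$\alpha F_V(t)-F_V(a')\ge6\gamma\sigma M,\qquad \alpha F_V(t)\ge\tfrac12 . \tag{A.2}$$
So $t$ maximizes the backup at every $s_a$. After one Bellman step, the state values are therefore
$$V_X(s_a)=p(a,t)X,\qquad V_X(o)=\tfrac14,\qquad V_X(\bot)=0,$$
with $X=F_V(t)\in[1/2,H]$. The function $V_X$ is flat at level $X$. Using $\beta=20\mu$, substitution gives, for all $a'\ge1$ including $t$,
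$$F_{V_X}(a')=r+\frac{\gamma X}{1+\sigma}\big(1-20\sigma+20\sigma\rho(a',t)\big).$$
This is affine in $z_{a'}$. Hence the backup of $V_X$ is linear, with parameter norm at most $1/4+\sqrt2H\le2H$. By induction, the same holds for $\mathcal T^k\Pi Q_v$ for every $k\ge2$.

Let $X^*$ solve $X=r+\gamma X/(1+\sigma)$. Then $V_{X^*}$ is a fixed point, so it equals $V^*$ and the MDP is realizable. Moreover,
$$X^*\ge\frac{1/2}{1/H+\sigma}\ge0.49H.$$
By (A.2), actions outside $\{0,t\}$ have gap at least $\sigma H$ at every $s_a$. The stop action there has gap at least $\alpha X^*-1/4\ge H/3$.

**Policy error** The simulators differ from a common one only at action $t$. By Lemma B.2, it suffices to show that any stationary policy with $\pi(t|s_0)\le1/2$ has error at least $\kappa H\eta$.

Consider the times $0,\dots,\lfloor H\rfloor$. At each of them the discount is at least $\gamma^H\ge1/4$. If, with probability at least $1/4$, the policy stops from some $s_a$ during this period, its error is at least $H/48\ge\kappa H\eta$.

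Suppose instead that this probability is below $1/4$. A step that is not a stop leaves $\{s_0,\dots,s_N\}$ with probability at most $22\sigma$. It enters $\{s_1,\dots,s_N\}$ with probability at most $\beta$. So at each of these times the state is $s_0$ with probability at least
$$\tfrac34-22\sigma H-\beta\ge\tfrac12 .$$
Each time therefore contributes at least $\frac14\cdot\frac12\cdot\frac12\cdot\sigma H$ to the error. The total is at least $\sigma H^2/16=\kappa H\eta$. $\square$

### A.2 Proof of Theorem 5.4

Let $C$ and $\Lambda$ be as in Lemma B.3. In case (b), note that $k\le d$. In both cases the hypothesis gives $(\Lambda+1)\zeta\le1/(2H)$. Set
$$\nu=\frac{\varepsilon}{32\Lambda H^2},\qquad T=\Big\lceil2H\ln\frac{8H^2}\varepsilon\Big\rceil,$$
$$m=\Big\lceil\frac{H^2}{2\nu^2}\ln\frac{4TC(C+1)}\delta\Big\rceil,\qquad m'=\Big\lceil\frac{4H}\varepsilon\ln\frac{2(C+1)}\delta\Big\rceil .$$
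There are at most $C+1$ loops, so the query cost is at most $(C+1)T(Cm+m')$. This gives both stated bounds.

**Virtual iterates** We adapt the virtual-algorithm argument of Yin et al. [2022] and Hao et al. [2022]. Condition on the history at the start of a loop, which fixes the coreset and the known pairs. Generate all the samples of step 2, including those that a restart would leave unused.

Put $\widetilde w_0=0$ and define
$$\widetilde V_i(s)=\begin{cases}\max_a\Pi Q_{\widetilde w_i}(s,a),&s\text{ known},\\ V^*(s),&\text{otherwise.}\end{cases}$$
Let $\widetilde w_i$ be the fit to the averages of $r+\gamma\widetilde V_{i-1}(s')$. If the real loop completes step 2, all sampled states were known, and so $w_i=\widetilde w_i$ for every $i$.

The samples of iteration $i$ are independent of $\widetilde V_{i-1}$, and the targets lie in $[0,H]$. By Hoeffding's inequality, all averages are within $\nu$ of their means, except with probability $\delta/(2(C+1))$. Assume that this event holds.

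**Contraction** Let $e_i=\|\widetilde V_i-V^*\|_\infty\le H$ and $f=\widetilde V_{i-1}-V^*$. The mean target is $Q^*+\gamma Pf$. It is uniformly within $\zeta e_{i-1}$ of $Q_\theta$, where
$$\theta=w^*+\gamma\int f\,d\psi,\qquad\|\theta\|_2\le2bH .$$
At every known pair, Lemma B.3 therefore gives
$$\begin{aligned}|Q_{\widetilde w_i}-Q^*|&\le\gamma e_{i-1}+\zeta e_{i-1}+\Lambda(\zeta e_{i-1}+\nu)+4bH\sqrt\lambda\\&\le\Big(1-\frac1{2H}\Big)e_{i-1}+\frac\varepsilon{16H^2}.\end{aligned}$$
The last expression also bounds $e_i$, because $Q^*\in[0,H]$ and $\widetilde V_i=V^*$ at unknown states. Iterating shows that, at known pairs,
$$|Q_{\widetilde w_T}-Q^*|\le He^{-T/(2H)}+\frac{\varepsilon}{8H}\le\frac\varepsilon{4H}.$$
Hence every greedy action at a known state has gap at most $\varepsilon/(2H)$.

**Rollouts** Suppose $\pi$ reaches an unknown state within $T$ steps with probability above $\varepsilon/(4H)$. Then it passes step 3 with probability at most $e^{-m'\varepsilon/(4H)}\le\delta/(2(C+1))$.

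Otherwise, stop its trajectory at the first unknown state or at time $T$, whichever comes first. Sum the gaps before that time, and bound the remaining error by $H$. This gives
$$V^*(s_{\rm in})-V^\pi(s_{\rm in})\le H\cdot\frac\varepsilon{2H}+H\cdot\frac\varepsilon{4H}+\gamma^TH\le\varepsilon .$$
A union bound over the loops completes the proof. $\square$

### A.3 Proof of Proposition 5.3

Use the rule of order one and the parameters of Appendix A.2. With random access, we can insert unknown pairs until none remains, without making any query. Then run step 2 of Algorithm 1.

By Definition 3.1, Hoeffding's inequality and Lemma B.3, with probability $1-\delta$ every iterate satisfies
$$\|\Pi Q_{w_i}-\mathcal T\Pi Q_{w_{i-1}}\|_\infty\le\xi:=12\sqrt d\,\mathcal I+\frac{\varepsilon}{16H^2}.$$
Return a policy $\pi$ that is greedy for $\bar Q=\max_{0\le i\le T}\Pi Q_{w_i}$.

Monotonicity of $\mathcal T$ and $Q_{w_0}=0$ give $\bar Q\le\mathcal T\bar Q+\xi$. Since $\pi$ is greedy for $\bar Q$, this implies $Q^\pi\ge\bar Q-H\xi$. Contraction gives $\bar Q\ge\Pi Q_{w_T}\ge Q^*-H\xi-\gamma^TH$. So the error is at most $2H\xi+\gamma^TH\le24\sqrt d\,H\mathcal I+\varepsilon$. $\square$

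## B Auxiliary Lemmas

**Lemma B.1.** If $N\le\exp(n\mu^2/4)$, there are $N$ vectors in $\{\pm n^{-1/2}\}^n$ whose pairwise inner products are at most $\mu$ in absolute value.

*Proof.* Choose the vectors independently and uniformly. By Hoeffding's inequality and a union bound, the failure probability is at most $N(N-1)e^{-n\mu^2/2}<1$. $\square$

**Lemma B.2.** Let $M_0,\dots,M_N$ share their features. Suppose that, for each $t\in[N]$, the simulator of $M_t$ agrees with that of $M_0$ at every pair whose action is not $t$. For any planner limited to $q$ queries, there is a $t$ such that its output on $M_t$ satisfies $\pi(t|s_{\rm in})>1/2$ with probability at most $(q+1)/N$.

*Proof.* Run the planner on $M_0$. Let $U$ contain the actions it queries and any action to which its output gives probability above $1/2$ at $s_{\rm in}$. Then $|U|\le q+1$, so some $t$ has $\Pr(t\in U)\le(q+1)/N$. Couple the runs on $M_0$ and $M_t$ until action $t$ is queried. When $t\notin U$, the runs coincide and $\pi(t|s_{\rm in})\le1/2$. $\square$

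**Lemma B.3.** For the least-squares rule, let $C=4d\ln(2+2/\lambda)$ and $\Lambda=\sqrt C$. For the rule of order $k\le d$, let $C=D\log_2(1+5\lambda^{-k})$ and $\Lambda=11\sqrt{d/k}$; here $D\le(2ed/k)^k$.

Each rule makes at most $C$ insertions. Moreover, suppose $\|\theta\|_2\le2bH$ and the targets are within $\tau$ of $Q_\theta$ on the coreset. Then the fit $w$ satisfies, at every known pair,
$$|Q_w-Q_\theta|\le\Lambda\tau+4bH\sqrt\lambda .$$

*Proof.* For least squares, the bound on insertions is Lemma 5.1 of Hao et al. [2022] with threshold one. Let $\Phi$ be the coreset feature matrix. Then
$$\phi^\top(w-\theta)=(\Phi\Sigma^{-1}\phi)^\top(y-\Phi\theta)-\lambda\phi^\top\Sigma^{-1}\theta .$$
At a known pair, $\|\Phi\Sigma^{-1}\phi\|_2^2\le\phi^\top\Sigma^{-1}\phi\le1$. So the two terms are at most $\sqrt C\,\tau$ and $\sqrt\lambda\|\theta\|_2$ in absolute value.

For the rule of order $k$, induction shows that the total weight is at most $5D$. Inserting an unknown pair produces a matrix
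$$\Sigma'\succeq\frac D{D+1}\big(\Sigma+5\chi\chi^\top\big),$$
so $\det\Sigma'\ge(6/e)\det\Sigma\ge2\det\Sigma$. The determinant starts at $\lambda^{kD}$. By the AM–GM inequality it never exceeds $(\lambda^k+5)^D$. This bounds the number of insertions.

Since $\theta$ is feasible for the fit, the vector $v=w-\theta$ has $\|v\|_2\le4bH$ and $|Q_v|\le2\tau$ on the coreset. At a known pair, Cauchy–Schwarz gives
$$(\phi^\top v)^{2k}\le(v^{\otimes k})^\top\Sigma\,v^{\otimes k}\le\lambda^k(4bH)^{2k}+5D(2\tau)^{2k}.$$
Take $2k$-th roots and use $2(5D)^{1/(2k)}\le2\sqrt{10ed/k}\le11\sqrt{d/k}$. $\square$
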